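# Regenerative block-bootstrap when the regeneration structure is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regenerative block-bootstrap resamples the pieces of a trajectory that lie between regeneration times. These times are usually obtained from a known atom, or from a known minorization condition and an estimate of the transition density. We show that the regenerative structure can be learned from one trajectory without such knowledge, and without the Markov property. The procedure cuts the data into as many blocks as a test of independence across the cuts allows. For every stationary ergodic process on a standard Borel space, the number of blocks per unit time converges almost surely to the largest rate at which the process can be cut into i.i.d. blocks. When this rate is positive, a randomized rule learned from the data cuts a new trajectory at that rate, and any fixed number of consecutive blocks are asymptotically i.i.d. in total variation.

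With one-dependent blocks the largest rate is again recovered, and it is positive for every aperiodic positive Harris chain. A penalized version of the procedure gives a consistent bootstrap of the sample mean, provided that some regenerative representation has square-integrable centered block sums and the asymptotic variance is positive. For aperiodic positive Harris chains with an unknown one-step minorization, a simpler rule recovers all but a vanishing fraction of the regeneration times of an optimal split chain. These are consistency results. We show that the largest regeneration rate cannot be estimated uniformly.

*Keywords:* Bootstrap, Markov chain, Regenerative processes, Small sets, Universal estimation.

## 1 Introduction

### 1.1 Bootstrap methods based on regeneration

A process is regenerative when its trajectory, possibly with the help of extra randomness, breaks into i.i.d. blocks. Datta & McCormick (1993) resampled such blocks for Markov chains with an atom. Bertail & Clémençon (2006) introduced the *regenerative block-bootstrap* (RBB), in which blocks are drawn until the length of the data is reached. They extended it to chains without an atom by imitating the splitting construction of Nummelin (1978) and Athreya & Ney (1978). This *approximate* RBB (ARBB) has three requirements.

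- A minorization condition must be known, including its small set.
- The kernel must have a density, which must be estimated uniformly on that set.
- The observed process must itself be a Markov chain.

Later work also starts from a given atom or minorization (Harari-Kermadec (2011), Ciołek (2016), Choi & Ciołek (2025)). In simulation, regenerations are identified from explicit knowledge of the model (Mykland, Tierney & Yu (1995), Henderson & Glynn (2001)).

Bertail & Clémençon point in two further directions. They suggest choosing the minorization so as to maximize the expected number of blocks, and leave the study of this choice open. They also observe that the method should extend to any process whose regenerations can be simulated from the data. Both suggestions lead to one question: for which processes can regenerations be found from the data alone?

One might expect this class to be narrow. Small sets are merely measurable, and small sets of order one need not exist even when there is a transition density (Kendall & Montana (2002)). Outside the Markov case, a regeneration makes an infinite past independent of an infinite future. Moreover, the ergodic theorem may hold arbitrarily slowly.

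### 1.2 On learning regenerations by maximizing the number of blocks

We show that the class contains every stationary regenerative process with finite mean block length, in the asymptotic sense described below. Let $\rho_0$ be the largest number of i.i.d. blocks per unit time into which a process can be cut, with $\rho_0=0$ if there is no such cutting.

- A single procedure estimates $\rho_0$ consistently for every stationary ergodic process. The same holds for the analogous rate with one-dependent blocks (Theorem 3.1).
- If $\rho_0>0$, the procedure yields a rule that cuts a new trajectory at rate $\rho_0$, with any fixed number of consecutive blocks asymptotically i.i.d. in total variation. No stationary rule with this property has a higher limiting rate (Theorem 3.2).
- A penalized version gives a consistent RBB for the mean under a second moment condition on centered block sums (Theorem 3.3).
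- For aperiodic positive Harris chains with $\rho_0>0$, a histogram version of the selection rule of Bertail & Clémençon approaches the set of optimal Nummelin splittings. No smoothness is needed. The resulting ARBB is consistent under second block moments (Theorems 4.1 and 4.2).

Three facts drive the proofs. First, true regeneration times pass a test of independence with a universal tolerance, however slowly the process mixes, because the test counts blocks. Second, independence is preserved by weak limits. A search through all segmentations therefore cannot create regenerations that the process does not possess. Third, independence checked on a finite partition can be lifted to independence in total variation. In the Markov case, maximizing the number of blocks also forces the estimated splitting probabilities to converge strongly along subsequences.

The first two steps follow the scheme of Donoho (1988), who optimizes a semicontinuous functional over a confidence neighborhood. The last is an instance of the principle that weak convergence to an extreme point is strong (Visintin (1984)). For finite alphabets, the largest product component of a distribution was studied by Pearson & Lladser (2020). Ornstein & Weiss (1990) reconstruct the law of a Bernoulli process from one trajectory, but not its regenerations.

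We do not obtain the second order accuracy that is available with a known atom. Under a central limit theorem and strong mixing, first order validity is already known for the moving-block bootstrap with suitable block lengths (Radulović (1996)). What is new here, to our knowledge, is that regenerative blocks can be found at the optimal rate with no model at all.

### 1.3 Outline

Section 2 defines the regeneration rates. Section 3 treats general processes and Section 4 treats Markov chains. Section 5 contains examples, one of which rules out uniform consistency. The proofs are in Section 6.

## 2 Theoretical background

### 2.1 Notation and definitions

The state space $E$ is standard Borel. We fix a Borel injection of $E$ into the compact space $\mathcal C=\{0,1\}^{\mathbb N}$ and regard $E$ as a subset of $\mathcal C$. The first $k$ digits of $x$ are denoted by $[x]_k$.

Let $Q$ be a stationary ergodic law on $E^{\mathbb Z}$ with marginal $\mu$. We say that the observations $X_1,X_2,\dots$ *follow* $Q$ if, on a possibly larger probability space, there is a sequence $X'$ of law $Q$ with $X_i=X_i'$ for all large $i$, almost surely. An aperiodic positive Harris chain with any initial distribution follows its stationary law, by exact coupling (see Thorisson (2000)).

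Let $f$ be a $\mu$-integrable real function and $\bar f_n=n^{-1}\sum_{i\le n}f(X_i)$. For a finite block $B$, write $l(B)$ for its length, $f(B)$ for the sum of $f$ over it, and
$$\xi(B)=f(B)-\mu(f)l(B).$$
The total variation norm is $\|\cdot\|$, and $\|\cdot\|_{\mathcal G}$ is the norm of the restriction to a $\sigma$-field $\mathcal G$. The measure with density $g$ with respect to $R$ is written $gR$.

### 2.2 Regenerative markings

Let $\lambda$ be the law of a stationary sequence $(X_i,Y_i)_{i\in\mathbb Z}$ in $\mathcal C\times\{0,1\}$. A time with $Y_i=1$ is a *cut*. We suppose that the *rate* $\rho(\lambda)=\lambda(Y_0=1)$ is positive. If $X$ has law $Q$, we call $\lambda$ a *marking* of $Q$. The marks may depend on the whole trajectory and on extra randomness.

Let $\lambda^0=\lambda(\cdot\mid Y_0=1)$, with expectation $E^0$. Number the cuts so that $t_0\le0<t_1$, and put
$$B_j=(X_{t_{j-1}+1},\dots,X_{t_j}).$$
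We use the following facts of Palm theory (Thorisson (2000), Chapter 8). Under $\lambda^0$ the blocks are finite and form a stationary sequence, and
$$\rho(\lambda)E^0l(B_1)=\lambda(\text{there is a cut}).\tag{1}$$
If this probability is one, then, with $S$ the shift,
$$\int G\,d\lambda=\rho(\lambda)E^0\sum_{i=1}^{l(B_1)}G\circ S^i .\tag{2}$$
In that case the law of $(B_j)$ under $\lambda$ has density $\rho(\lambda)l(B_1)$ with respect to its law under $\lambda^0$.

**Definition 2.1** *Let $d\in\{0,1\}$. A marking is $d$-regenerative if it has cuts almost surely and $(B_j)_{j\le0}$ is independent of $(B_j)_{j>d}$ under $\lambda^0$. The regeneration rate $\rho_d$ of $Q$ is the supremum of $\rho(\lambda)$ over its $d$-regenerative markings, and is $0$ if there is none.*

Thus the blocks are i.i.d. when $d=0$ and one-dependent when $d=1$. The *words of order $k$* on the two sides of the cut $t_j$ are
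$$U_j=\big([X_i]_k,Y_i\big)_{t_j-k<i\le t_j},\qquad W_j=\big([X_i]_k,Y_i\big)_{t_j<i\le t_j+k}.$$

### 2.3 General Harris chains

Let $X$ be an aperiodic positive Harris chain with kernel $\Pi$, and set $\pi(dx,dy)=\mu(dx)\Pi(x,dy)$. Splitting an iterate of $\Pi$ gives stationary one-dependent cycles of finite mean length (Asmussen (2003), Section VII.3). Hence $\rho_1>0$ for the chain and for every function of it.

A *one-step minorization* is a pair $(s,\Phi)$, with $\Phi$ a probability, $s\ge0$ and $\mu(s)>0$, such that $\Pi(x,\cdot)\ge s(x)\Phi$ for all $x$. Its *splitting rule* is a measurable function $r:E^2\to[0,1]$ with
$$r(x,y)\Pi(x,dy)=s(x)\Phi(dy).$$
Given $X$, draw independent Bernoulli marks $Y_i$ with parameters $r(X_i,X_{i+1})$. This is the split chain. In its stationary version it is a $0$-regenerative marking of rate $\mu(s)$.

No other marking does better:
$$\rho_0=\sup_{(s,\Phi)}\mu(s)=\sup\{\text{mass of a product measure below }\pi\}.\tag{3}$$
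Indeed, if $\lambda$ is $0$-regenerative, then $\lambda((X_0,X_1)\in\cdot\,,Y_0=1)$ is a product measure of mass $\rho(\lambda)$ below $\pi$. Any nonzero product measure below $\pi$ has the form $s\mu\otimes\Phi$. Testing on a countable generating algebra gives $s(x)\Phi\le\Pi(x,\cdot)$ outside a $\mu$-null set, on which we put $s=0$.

## 3 Bootstrapping a process with hidden regenerations

### 3.1 The algorithm

Fix $d\in\{0,1\}$ and put $k=k_n=\max\{1,\lfloor(\log n)^{1/3}\rfloor\}$. Arrange $X_1,\dots,X_n$ on a circle. A *segmentation* is a vector $y\in\{0,1\}^n$ with $L\ge1$ ones. It divides the circle into $L$ blocks. We extend $(X_i,y_i)$ periodically and let $\lambda_y$ be the law of this sequence seen from a uniform origin.

The procedure has four steps.

1. For each segmentation, use the words of order $k$ to form the table
$$N(u,w)=\#\{1\le j\le L:\ U_j=u,\ W_{j+d}=w\}.$$
Call $y$ *admissible* if
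$$\sum_{u,w}\Big|N(u,w)-\frac{N(u,\cdot)N(\cdot,w)}{L}\Big|\le n^{3/4}.\tag{4}$$
A segmentation with one cut is always admissible.

2. Put $\hat\xi_j=f(B_j)-\bar f_nl(B_j)$. Choose an admissible $\hat y$ that minimizes
$$C(y)=\frac1L\sum_{j=1}^L\big\{l(B_j)+\hat\xi_j^2\big\},$$
breaking ties lexicographically. Let $\hat L$ be its number of blocks. For $f=0$ we have $C(y)=n/L$, and we call $\hat y$ the *maximal segmentation*.

3. Draw blocks of $\hat y$ uniformly with replacement until their total length exceeds $n$, and discard the last draw. Let $\mu_n^*$ be the average of $f$ over the retained series.

4. With the blocks of $\hat y$, set
$$\hat\sigma_n^2=\frac1n\sum_{j=1}^{\hat L}\big(\hat\xi_j^2+2d\,\hat\xi_j\hat\xi_{j+1}\big),\qquad 
\gamma_n=\Big(\frac{n\max(\hat\sigma_n^2,0)}{\sum_j\hat\xi_j^2}\Big)^{1/2}.$$
The bootstrap distribution is
$$H_n(x)=P^*\big(\gamma_n\sqrt n\,(\mu_n^*-\bar f_n)\le x\big),$$
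where $P^*$ is conditional on the data. Undefined ratios are set to zero.

**Remark 3.1** *For $d=0$ the factor $\gamma_n$ is one, unless all $\hat\xi_j$ vanish, and steps 3 and 4 are the RBB. Step 2 is an exhaustive search, and we make no claim of computational efficiency.*

### 3.2 Recovery of the regenerative structure

**Theorem 3.1** *Let the observations follow any stationary ergodic law $Q$, and let $d\in\{0,1\}$. The maximal segmentation satisfies*
$$\hat L/n\to\rho_d\quad\text{almost surely.}$$
*If $\rho_d>0$, then almost surely every weak limit point of $\lambda_{\hat y}$ is a $d$-regenerative marking of $Q$ with rate $\rho_d$. In particular, the supremum in Definition 2.1 is then attained.*

Weak convergence says nothing about dependence carried by the remote digits of the observations. We obtain independence in total variation by turning the maximal segmentation for $d=0$ into a randomized rule.

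Draw $J$ uniformly from $\{0,\dots,\lfloor\log_2k\rfloor\}$ and put $h=2^J$. To mark a new trajectory, divide time into consecutive windows of length $h$, with a uniform offset. For each window independently, choose uniformly a stretch of length $h$ on the training circle that has the same digits $[\,\cdot\,]_k$, and copy its marks. If there is no such stretch, make no cut in that window.

Let $\hat\lambda_n$ be the marking obtained by applying this rule to an independent sequence of law $Q$. It is random through the training data and $J$.

**Theorem 3.2** *Let the observations follow a stationary ergodic law with $\rho_0>0$. Then $\rho(\hat\lambda_n)\to\rho_0$ in probability, and for every fixed $p\ge1$,*
$$\big\|\hat\lambda_n^0\big((B_1,\dots,B_p)\in\cdot\big)-\hat\lambda_n^0(B_1\in\cdot)^{\otimes p}\big\|\to0\quad\text{in probability.}\tag{5}$$
*Conversely, if $\lambda_n$ is any sequence of markings of $Q$ for which these distances tend to zero for every $p$, then $\limsup\rho(\lambda_n)\le\rho_0$.*

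### 3.3 Asymptotic validity of the bootstrap

**Theorem 3.3** *Let the observations follow a stationary ergodic law $Q$, with $\mu(|f|)<\infty$. Suppose that some $d$-regenerative marking satisfies $E^0\xi(B_1)^2<\infty$. Then $\sqrt n(\bar f_n-\mu(f))$ converges in law to $\mathcal N(0,\sigma^2)$ for some $\sigma^2\geq 0$, and $\hat\sigma_n^2\to\sigma^2$ in probability. If $\sigma^2>0$, then*
$$\sup_x\big|H_n(x)-P\big(\sqrt n(\bar f_n-\mu(f))\le x\big)\big|\to0\quad\text{in probability.}\tag{6}$$

**Remark 3.2** *When $d=0$ and $\rho_0>0$, the moment condition is necessary for the central limit theorem itself (Glynn & Whitt (2002)). The same holds with $d=1$ for aperiodic positive Harris chains with $\mu(f^2)<\infty$ (Bednorz, Latała & Łatuszyński (2008)). In these cases the bootstrap is consistent whenever the $\sqrt n$ central limit theorem holds with positive variance.*

## 4 Approximate regenerative block-bootstrap with an unknown minorization

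In this section $X$ is an aperiodic positive Harris chain with an arbitrary initial distribution. No dominating measure is assumed, and $\pi$ may have a part that is singular with respect to $\mu\otimes\mu$.

### 4.1 The algorithm

1. Put $m=\lfloor\sqrt n\rfloor$. Let $\hat\pi$ be the empirical law of $(X_i,X_{i+1})$, $1\le i\le m$. Partition $E$ according to the first $\lfloor(\log_2m)/8\rfloor$ digits. There are at most $m^{1/8}$ cells.

2. Maximize $\sum_Au_A$ over nonnegative vectors $u$ and probability vectors $v$, indexed by the cells, subject to
$$u_Av_{A'}\le\hat\pi(A\times A')+m^{-1/3}\quad\text{for all cells }A,A'.\tag{7}$$

3. On $A\times A'$ put $\hat r_n=\min\{1,u_Av_{A'}/\hat\pi(A\times A')\}$, with $\hat r_n=0$ if the denominator vanishes. For $2m\le i<n$, draw independent Bernoulli marks $\hat Y_i$ with parameters $\hat r_n(X_i,X_{i+1})$.

4. Resample the blocks between successive cuts as in step 3 of Section 3.1. Let $\hat\mu_n$ be the average of $f$ over these blocks, and put $H_n(x)=P^*(\sqrt n(\mu_n^*-\hat\mu_n)\le x)$, conditionally on the data and the marks.

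Step 2 is the rule of maximizing the expected number of blocks, taken over all histogram minorizations.

### 4.2 Distance to an exact split chain

Let $\mathcal R$ be the set of splitting rules whose minorization satisfies $\mu(s)=\rho_0$.

**Theorem 4.1** *For every aperiodic positive Harris chain, $\pi(\hat r_n)\to\rho_0$ almost surely. If the chain has some one-step minorization, then $\mathcal R$ is nonempty and*
$$\inf_{r\in\mathcal R}\pi(|\hat r_n-r|)\to0\quad\text{almost surely.}$$
*In that case there are rules $r_n\in\mathcal R$, depending only on $X_1,\dots,X_{m+1}$, and marks $Y_i$ drawn with $r_n$, such that*
$$\frac1n\sum_{2m\le i<n}P(\hat Y_i\ne Y_i)\to0.\tag{8}$$

Given the first $m+1$ observations, $(X_i,Y_i)_{i\ge2m}$ is an exact split chain of maximal rate. The Mallows distance used by Bertail & Clémençon gives time $i$ the weight $2^{-i}$, whereas (8) weights all times equally.

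### 4.3 Asymptotic validity of the ARBB

**Theorem 4.2** *Suppose that the split chain of some one-step minorization satisfies*
$$E^0\Big(\sum_{i=1}^{l(B_1)}\big(1+|f(X_i)|\big)\Big)^2<\infty,\tag{9}$$
*and that the asymptotic variance $\sigma^2$ of $\bar f_n$ is positive. Then (6) holds for the algorithm of Section 4.1.*

The minorization in (9) need not be known or optimal. The cuts do not depend on $f$.

## 5 Illustrative examples

### 5.1 Example 1: a storage system observed with noise

Let $Z_i$ be the contents of an aperiodic positive recurrent storage system with atom $\{0\}$. Suppose that only $X_i=Z_i+\varepsilon_i$ is observed, where the errors are i.i.d., independent of $Z$, and of unknown law. In general $X$ is not Markov, and the visits to the atom cannot be seen. They nevertheless define a $0$-regenerative marking. Theorems 3.1 and 3.2 therefore apply, with $\rho_0$ at least the stationary probability that the system is empty.

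### 5.2 Example 2: autoregressions

Take $X_{i+1}=\alpha X_i+\varepsilon_{i+1}$ with standard Gaussian errors and $0<\alpha<1$. Let $\phi$ be the standard normal density. The uniform minorization on $[-a,a]$, of the kind used by Bertail & Clémençon, has rate
$$2a\,\phi((1+\alpha)a)\,\mu([-a,a]).$$
For $\alpha=0.95$, bounding the density of $\mu$ by its maximum shows that this is below $0.039$ for every $a$.

On the other hand, insert $-2\alpha xy\le\alpha(x^2+y^2)$ in the density of $\pi$. This gives a product minorant of mass $\sqrt{(1-\alpha)/(1+\alpha)}$, which exceeds $0.16$ for $\alpha=0.95$. By Theorem 4.1, the algorithm of Section 4.1 asymptotically finds more than four times as many blocks, without knowing the model.

For a stationary Gaussian AR(2) written as a chain in $\mathbb R^2$, successive states share a coordinate. Then $\pi$ is singular with respect to $\mu\otimes\mu$, so $\rho_0=0$ by (3). Here one uses Section 3 with $d=1$.

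### 5.3 Example 3: the convergence cannot be uniform

**Proposition 5.1** *For every $n$ and every estimator $\tilde\rho(X_1,\dots,X_n)$, there is a stationary Markov chain on $[0,1)$, with transition density at most $2$ and two-step density at least $1/2$, such that $P(|\tilde\rho-\rho_0|\ge1/4)\ge1/3$.*

## 6 Proofs

### 6.1 Preliminary lemmas

We begin with a concentration bound. Let $\lambda$ be $d$-regenerative. Let $F_j\in[0,M]$ be the successive shifts of a function of at most $3\log n$ consecutive blocks. Under $\lambda^0$, the $F_j$ split into $O(\log n)$ residue classes of independent variables. Hoeffding's inequality in each class shows that
$$\Big|\sum_{j=1}^L(F_j-E^0F_j)\Big|\le n^{2/3}\quad\text{for all }L\le n\tag{10}$$
fails with probability at most $\exp(-n^{1/4})$, once $n$ is large in terms of $M$. Suppose that at most $n$ such functions are given for each $n$. By the Borel–Cantelli lemma, almost surely they all satisfy (10) for all large $n$. By absolute continuity this also holds under $\lambda$.

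**Lemma 6.1** *Let $\lambda$ be a $d$-regenerative marking of $Q$. Draw $Y'$ so that $(X',Y')$ has law $\lambda$, and put $y=(Y'_1,\dots,Y'_n)$. Almost surely, $L/n\to\rho(\lambda)$ and $y$ is admissible for all large $n$.*

*If $c(\lambda)=E^0\{l(B_1)+\xi(B_1)^2\}$ is finite, then $C(y)\to c(\lambda)$ in probability, and $\sqrt n(\bar f_n-\mu(f))$ is asymptotically centered normal with variance*
$$\sigma^2=\rho(\lambda)E^0\{\xi(B_1)^2+2d\,\xi(B_1)\xi(B_2)\}.\tag{11}$$
*In particular, (11) has the same value for all such markings.*

**Proof.** The strong law for the block lengths gives $L/n\to\rho(\lambda)$. It also shows that the longest block meeting $[1,n]$ has length $o(n)$.

Under $\lambda^0$, the word $U_j$ depends on $B_{j-k+1},\dots,B_j$, and $W_{j+d}$ depends on $B_{j+d+1},\dots,B_{j+d+k}$. The two words are therefore independent, with laws $p_1$ and $p_2$, say. There are at most $2^{2k(k+1)}=n^{o(1)}$ pairs of words, and we apply (10) to the indicator of each pair.

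Passing from $X'$ on the line to $X$ on the circle changes only $O(k)$ of the pairs $(U_j,W_{j+d})$. Hence
$$\sum_{u,w}|N(u,w)-Lp_1(u)p_2(w)|\le n^{2/3+o(1)}.$$
The two margins obey the same bound. The left side of (4) is thus at most $3n^{2/3+o(1)}$, which proves admissibility.

Now let $c(\lambda)<\infty$. By (2), $E^0\xi(B_1)=0$. The sum $n(\bar f_n-\mu(f))$ differs from the sum of $\xi$ over the complete blocks of $X'$ by two end pieces and by finitely many terms with $X_i\ne X_i'$. These are $O_P(1)$, the last piece by stationarity.

The sequence $(B_j)_{j\ge3}$ has the same law under $\lambda$ and $\lambda^0$. The central limit theorem for one-dependent variables applies to it. Kolmogorov's inequality, used on even and odd indices separately, allows the random number of terms to be replaced by $\lfloor\rho(\lambda)n\rfloor$. This gives (11).

The average of $\xi(B_j)^2$ over the blocks of the circle tends in probability to $E^0\xi(B_1)^2$, since the exceptional blocks contribute $O_P(1)$ to the sum. Centering at $\bar f_n$ moves the vector of block sums, in Euclidean norm, by at most
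$$|\bar f_n-\mu(f)|\,\big(n\max_jl(B_j)\big)^{1/2}=o_P(\sqrt n).$$
Hence $C(y)\to c(\lambda)$. ∎

**Lemma 6.2** *Let stationary laws $\lambda_n$ on $(\mathcal C\times\{0,1\})^{\mathbb Z}$ converge weakly to $\lambda$. Suppose that their $X$-marginals converge to $Q$ and their rates to $\rho>0$. Suppose also that, for each fixed order, the words $U_0$ and $W_d$ are asymptotically independent under $\lambda_n^0$.*

*Then $\lambda'=\lambda(\cdot\mid\text{there is a cut})$ is a $d$-regenerative marking of $Q$ with $\lambda'^0=\lambda^0$. Its rate is at least $\rho$, with equality only if $\lambda'=\lambda$.*

**Proof.** The set $\{Y_0=1\}$ is open and closed. So $\rho(\lambda)=\rho$ and $\lambda_n^0\to\lambda^0$. The pair $(U_0,W_d)$ is locally constant wherever $t_1<\infty$, which is the case $\lambda^0$-almost surely. These words are therefore independent under $\lambda^0$ at every order. Letting the order grow shows that $(B_j)_{j\le0}$ is independent of $(B_j)_{j>d}$.

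The conditioning event is shift invariant. The $X$-marginal of $\lambda'$ is thus stationary and absolutely continuous with respect to $Q$. It equals $Q$ by ergodicity. Finally, $\rho(\lambda')=\rho/\lambda(\text{there is a cut})$. ∎

**Lemma 6.3** *Suppose $\rho_1>0$. For each $n$, let $\mathcal A_n$ be a partition of $E^{q}$, where $q=q_n\le\log n$, into at most $n^{1/4}$ cells. Then, almost surely,*
$$\sum_{A\in\mathcal A_n}\Big|\frac1n\#\{i\le n:(X_i,\dots,X_{i+q-1})\in A\}-Q\big((X_1,\dots,X_q)\in A\big)\Big|\to0.$$

**Proof.** Take a $1$-regenerative marking of $X'$, of rate $\rho$. Let $G_j(A)$ count the times $i$ in block $j$ for which $(X'_i,\dots,X'_{i+q-1})\in A$. Then $\sum_AG_j(A)=l(B_j)$, and by (2) the probability of $A$ is $\rho E^0G_1(A)$.

Apply (10) to $G_j(A)1\{l(B_j)\le M\}$. The blocks of length at most $M$ contribute at most $n^{-1/12}+M|L/n-\rho|$ to the displayed sum. The longer blocks contribute at most $2\rho E^0[l(B_1);\,l(B_1)>M]+o(1)$. The end pieces contribute $o(1)$. Let $n\to\infty$ and then $M\to\infty$. ∎

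The next lemma lifts an approximation from a partition to the whole space.

**Lemma 6.4** *Let $R_1,R$ be probabilities on a $\sigma$-field generated by increasing $\sigma$-fields $\mathcal G_M$. For all $K,\varepsilon>0$ there is an $M$ with the following property. If $\mathcal G\supset\mathcal G_M$, and if $r\in[0,1]$ and $g\in[0,K]$ are $\mathcal G$-measurable, then*
$$\|rR_1-gR\|\le\|rR_1-gR\|_{\mathcal G}+\varepsilon.$$

**Proof.** Write $R_1=pR+R_s$ with $R_s$ singular with respect to $R$. Given $\eta>0$, choose $M$, a $\mathcal G_M$-measurable function $p'$ and a set $N\in\mathcal G_M$ such that $R(|p-p'|)$, $R(N)$ and $R_s(N^c)$ are at most $\eta$. Put $D=rR_1-gR$.

On $N^c$, the measure $D$ is within $2\eta$ of $(rp'-g)R$. The latter has a $\mathcal G$-measurable density, so its norm is attained on $\mathcal G$. Hence
$$\|1_{N^c}D\|\le\|1_{N^c}D\|_{\mathcal G}+4\eta.$$
On $N$,
$$\|1_ND\|\le R_1(r1_N)+R(g1_N)=D(N)+2R(g1_N)\le\|1_ND\|_{\mathcal G}+2K\eta.$$
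Add the two bounds and take $\eta=\varepsilon/(4+2K)$. ∎

**Lemma 6.5** *For each $n$, let $(l_j^*,\xi_j^*)$, $j\ge1$, be i.i.d. with $l_j^*\ge1$ and $E\xi_j^*=0$. Suppose that $l_1^*$ and $\xi_1^{*2}$ are uniformly integrable in $n$, with means tending to $a$ and $v$. Let $N^*$ be the largest $N$ with $\sum_{j\le N}l_j^*\le n$. Then*
$$\sqrt n\,\sum_{j\le N^*}\xi_j^*\Big/\sum_{j\le N^*}l_j^*\ \to\ \mathcal N(0,v/a)\quad\text{in law.}$$

**Proof.** The weak law gives $n^{-1}\sum_{j\le tn}l_j^*\to ta$ for each $t>0$. By monotonicity, $N^*/n\to1/a$ and $n^{-1}\sum_{j\le N^*}l_j^*\to1$ in probability. Lindeberg's theorem applies to the sum of the first $\lfloor n/a\rfloor$ variables $\xi_j^*$. By Kolmogorov's inequality, this sum differs from the numerator by $o_P(\sqrt n)$. ∎

### 6.2 Proof of Theorem 3.1

If $\rho_d>0$, apply Lemma 6.1 to countably many markings whose rates approach $\rho_d$. Since $\hat y$ has at least as many cuts as any admissible segmentation, $\liminf\hat L/n\ge\rho_d$ almost surely.

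Let $Q_n$ be the $X$-marginal of $\lambda_y$, which does not depend on $y$. By the ergodic theorem, $Q_n\to Q$ weakly, almost surely. Fix such a trajectory and a subsequence along which $\hat L/n\to\rho>0$. By compactness we may assume that $\lambda_{\hat y}\to\lambda$.

Dividing (4) by $\hat L$ shows that the words of order $k_n$ are asymptotically independent under $\lambda_{\hat y}^0$. The words of any fixed order are functions of these. Lemma 6.2 gives
$$\rho\le\rho(\lambda')\le\rho_d.$$
This proves the first assertion. If $\rho_d>0$, every limit point has $\rho=\rho_d$, so that $\lambda=\lambda'$. ∎

### 6.3 Proof of Theorem 3.2

Write $\lambda=\lambda_{\hat y}$ and $\hat\rho=\hat L/n$, so that $\hat\rho\to\rho_0$. Let $\Delta_n$ be the distance between the laws of $([X_1]_k,\dots,[X_k]_k)$ under $Q_n$ and $Q$. By Lemma 6.3, $\Delta_n\to0$ almost surely, the circle having an effect of order $k/n$.

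The copying rule draws the marks of a window from their conditional law under $\lambda$ given the digits in that window. Hence $|\rho(\hat\lambda_n)-\hat\rho|\le\Delta_n$, which proves the first assertion.

*Factorization on the partition.* Fix $q$ and two binary words $v,w$ of length $q$, with $v$ ending in $1$. Put
$$V^-=\{(Y_{-q+1},\dots,Y_0)=v\},\qquad V^+=\{Y_0=1,\ (Y_1,\dots,Y_q)=w\}.$$
Let $\mathcal F_i^-$ be generated by $[X_t]_k$ for $-i<t\le0$, and $\mathcal F_j^+$ by $[X_t]_k$ for $0<t\le j$. Define
$$a_i=\lambda(V^-\mid\mathcal F_i^-),\qquad b_j=\lambda(V^+\mid\mathcal F_j^+),\qquad r_{ij}=\lambda(V^-\cap V^+\mid\mathcal F_i^-\vee\mathcal F_j^+),$$
with the value zero on patterns that were not observed.

Suppose that the window containing $0$ is $(-i,j]$, with $i+j=h$ and $i,j\ge q$. Then $r_{ij}$ is the conditional probability of $V^-\cap V^+$ given the new trajectory.

Let $Q^-$ and $Q^+$ be the laws of $(X_t)_{t\le0}$ and $(X_t)_{t>0}$ under $Q$, and define $Q_n^\pm$ likewise. Dividing (4) by $n$ and summing out the unused coordinates gives
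$$\|r_{ij}Q_n-\hat\rho^{-1}a_iQ_n^-\otimes b_jQ_n^+\|_{\mathcal F_i^-\vee\mathcal F_j^+}\le n^{-1/4}.$$
Replacing $Q_n$ by $Q$ throughout adds at most $(1+2/\hat\rho)\Delta_n$.

*Lifting.* Apply Lemma 6.4 with $R_1=Q$, $R=Q^-\otimes Q^+$ and $K=2/\rho_0$. Take $\mathcal G_M$ to be generated by $[X_t]_M$ for $-M<t\le M$. Fix $\varepsilon=2^{-c}$ with $c$ a positive integer. Since $h\to\infty$ in probability,
$$\max_{i+j=h,\ i,j\ge\varepsilon h}\|r_{ij}Q-\hat\rho^{-1}a_iQ^-\otimes b_jQ^+\|\to0\quad\text{in probability.}\tag{12}$$

*Removing the offset.* Under $\lambda$, the sequence $(a_i)$ is a martingale with values in $[0,1]$. Its increments are orthogonal, so
$$\sum_{c\le J'\le\log_2k}\|a_{2^{J'}}-a_{2^{J'-c}}\|_{L^2(\lambda)}^2\le c.$$
As $J$ is uniform on a set whose size tends to infinity,
$$\max_{\varepsilon h\le i\le h}\|a_i-a_h\|_{L^2(\lambda)}\to0\quad\text{in probability.}$$
The norm in $L^1(Q^-)$ exceeds this by at most $\Delta_n$. The same argument applies to $(b_j)$.

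We may therefore replace $a_i,b_j$ by $a_h,b_h$ in (12). Now average over the offset. The excluded offsets have probability at most $2\varepsilon+o_P(1)$, and $\varepsilon$ is arbitrarily small. Thus
$$\big\|\hat\lambda_n(\{X\in\cdot\}\cap V^-\cap V^+)-\hat\rho^{-1}a_hQ^-\otimes b_hQ^+\big\|\to0\quad\text{in probability.}$$
Here $a_h$ depends on $v$ but not on $w$, and $b_h$ on $w$ but not on $v$. Summing over the finitely many pairs $(v,w)$ shows that
$$\big((X_t)_{t\le0},Y_{-q+1},\dots,Y_0\big)\quad\text{and}\quad\big((X_t)_{t>0},Y_1,\dots,Y_q\big)$$
are asymptotically independent in total variation under $\hat\lambda_n^0$.

These two objects determine $(B_{-p+1},\dots,B_0)$ and $B_1$ respectively, outside an event of probability at most $(p+1)/(q\rho(\hat\lambda_n))$. This follows from (1) and Markov's inequality. Since $q$ is arbitrary, $B_1$ is asymptotically independent of the $p$ preceding blocks. Stationarity of the blocks and induction on $p$ give (5).

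*The converse.* Words of a fixed order are functions of finitely many blocks on either side of the cut, so they are asymptotically independent under $\lambda_n^0$. Apply Lemma 6.2 to any weakly convergent subsequence whose rates have a positive limit. ∎

### 6.4 Proof of Theorem 3.3

The central limit theorem is part of Lemma 6.1. Let $c_*<\infty$ be the infimum of $c(\lambda)$ over the $d$-regenerative markings. The same lemma gives $P(C(\hat y)>c_*+\varepsilon)\to0$ for every $\varepsilon>0$. Every subsequence thus has a further subsequence along which
$$\limsup C(\hat y)\le c_*\quad\text{almost surely.}$$
It suffices to prove almost sure convergence along the latter.

Choose continuous functions $f_q$ on $\mathcal C$ with $\mu(|f-f_q|)\to0$. Fix a trajectory on which the last display holds, $Q_n\to Q$, and the ergodic averages of $f$ and of every $|f-f_q|$ converge.

Since $\hat L/n\ge1/C(\hat y)$, the rates stay bounded away from zero. Consider any further subsequence along which $\lambda_{\hat y}\to\lambda$, and let $\lambda'$ be given by Lemma 6.2. We have
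$$\int|f-f_q|(X_0)\,d\lambda_{\hat y}\to\mu(|f-f_q|).$$
The weak convergence therefore persists when the coordinates $f(X_i)$ are appended to the sequence. Also $\bar f_n\to\mu(f)$. Hence the empirical law of $(l(B_j),\hat\xi_j,\hat\xi_{j+1})$ converges weakly to the law of $(l(B_1),\xi(B_1),\xi(B_2))$ under $\lambda^0$.

Fatou's lemma now gives
$$c_*\ge\limsup C(\hat y)\ge\liminf C(\hat y)\ge E^0l(B_1)+E^0\xi(B_1)^2=c(\lambda')\ge c_*.$$
So the empirical means of $l(B_j)$ and of $\hat\xi_j^2$ converge to the means of their weak limits. Both variables are nonnegative, and are therefore uniformly integrable. So is $\hat\xi_j\hat\xi_{j+1}$.

In particular, $n/\hat L\to E^0l(B_1)=1/\rho(\lambda')$. Formula (11), applied to $\lambda'$, gives $\hat\sigma_n^2\to\sigma^2$.

If $\sigma^2>0$, then $E^0\xi(B_1)^2>0$. The $\hat\xi_j$ sum to zero, so Lemma 6.5 applies. The conditional law of $\sqrt n(\mu_n^*-\bar f_n)$ tends to the centered normal law with variance $\rho(\lambda')E^0\xi(B_1)^2$. Multiplication by $\gamma_n$ changes this variance to $\sigma^2$. The limit does not depend on the subsequence and is continuous, which proves (6). ∎

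### 6.5 Proof of Theorem 4.1

Let $\mathcal G$ be the $\sigma$-field generated by the products of cells. There are at most $m^{1/4}$ such products, so Lemma 6.3 gives $\|\hat\pi-\pi\|_{\mathcal G}\to0$ almost surely. On each product, $\hat r_n\hat\pi$ has mass $\min\{u_Av_{A'},\hat\pi(A\times A')\}$. By (7),
$$\|\hat r_n\pi-u\otimes v\|_{\mathcal G}\le\|\hat\pi-\pi\|_{\mathcal G}+m^{-1/12}\to0.\tag{13}$$
Put $\theta_n=\pi(\hat r_n)$, so that $\theta_n=\sum_Au_A+o(1)$.

*Lower bound.* Let $(s,\Phi)$ be a one-step minorization. By Azuma's inequality and the Borel–Cantelli lemma, almost surely for large $m$ and all cells,
$$\hat\pi(A\times A')\ge\frac1m\sum_{i\le m}1_A(X_i)\Pi(X_i,A')-m^{-1/3}.$$
The vectors with entries $m^{-1}\sum_{i\le m}s(X_i)1_A(X_i)$ and $\Phi(A')$ then satisfy (7). The ergodic theorem and (3) give $\liminf\theta_n\ge\rho_0$ almost surely.

*Upper bound.* Fix a trajectory with these properties, and a subsequence along which $\theta_n\to\theta>0$. Let $a_n(x)$ and $b_n(y)$ be the conditional expectations of $\hat r_n$ under $\pi$, given the cell of $x$ and the cell of $y$ respectively. They take values in $[0,1]$ and have mean $\theta_n$.

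By (13), $\hat r_n\pi$ is close on $\mathcal G$ to a product measure. It is therefore close on $\mathcal G$ to the normalized product of its own marginals. Lemma 6.4, with $R_1=\pi$ and $R=\mu\otimes\mu$, yields
$$\|\hat r_n\pi-\theta_n^{-1}a_n\mu\otimes b_n\mu\|\to0.\tag{14}$$
Pass to a subsequence along which $a_n\to a$ and $b_n\to b$ weakly in $L^2(\mu)$. Since $\hat r_n\le1$, testing (14) on rectangles gives $\theta^{-1}a\mu\otimes b\mu\le\pi$. This product measure has mass $\theta$, so $\theta\le\rho_0$ by (3). Hence $\theta_n\to\rho_0$.

*Strong convergence.* Now let $\theta=\rho_0>0$. Let $D$ range over the sets of a countable generating algebra for which $\mu(b1_D)>0$. Put
$$a_D(x)=\frac{\rho_0\Pi(x,D)}{\mu(b1_D)},\qquad \bar a=\inf_Da_D.$$
Taking $D=E$ shows that $\bar a\le1$.

Testing (14) on $A\times D$, with $A$ an arbitrary measurable set, gives
$$\int\big(\theta_n^{-1}a_n(x)\mu(b_n1_D)-\Pi(x,D)\big)_+\,\mu(dx)\to0.$$
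Thus $\mu((a_n-a_D)_+)\to0$ for each $D$. By taking finite minima and then a decreasing limit, we obtain $\mu((a_n-\bar a)_+)\to0$.

By construction, $\rho_0^{-1}\bar a\mu\otimes b\mu\le\pi$. Since $\rho_0$ is the largest mass of such a product, $\mu(\bar a)\le\rho_0=\lim\mu(a_n)$. Consequently,
$$\mu(|a_n-\bar a|)=2\mu((a_n-\bar a)_+)+\mu(\bar a)-\mu(a_n)\to0.$$
So $\bar a=a$ almost everywhere, and $a_n\to a$ in $L^1(\mu)$. The same argument with the time-reversed kernel gives $b_n\to b$ in $L^1(\mu)$.

By (14), $\hat r_n$ converges in $L^1(\pi)$ to the density of $\rho_0^{-1}a\mu\otimes b\mu$, which has a version in $\mathcal R$. We have shown that, almost surely, every subsequence of $(\hat r_n)$ has a further subsequence converging to an element of $\mathcal R$.

*Coupling.* Choose $r_n$ from a fixed countable dense subset of $\mathcal R$, so that $\pi(|\hat r_n-r_n|)$ is within $1/n$ of its infimum over $\mathcal R$. Generate $Y_i$ and $\hat Y_i$ from the same uniform variable. The left side of (8) is then at most $E\pi(|\hat r_n-r_n|)+\eta_n$, where
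$$\eta_n=E\|\Pi^{m-1}(X_{m+1},\cdot)-\mu\|\le2\|P(X_{m+1}\in\cdot)-\mu\|+\int\|\Pi^{m-1}(x,\cdot)-\mu\|\,\mu(dx).$$
An aperiodic positive Harris chain converges in total variation from every initial law. Hence $\eta_n\to0$, and (8) follows by dominated convergence. ∎

### 6.6 Proof of Theorem 4.2

*Condition (9) holds for every splitting.* Put $g=1+|f|$. Draw the marks of the splitting in (9), called type 1, and those of any other splitting, called type 2, independently given the stationary chain. Let $T_1$ and $T_2$ be the first cuts of each type at or after time $0$. By (2), condition (9) for type $a$ is equivalent to
$$E\Big[g(X_0)\sum_{i=0}^{T_a}g(X_i)\Big]<\infty.$$

The sum up to $T_2$ is at most the sum up to $T_1$ plus $H$, where $H$ is the sum of $g$ from $T_1+1$ to the next type 2 cut. The variable $H$ is independent of $X_0$.

Group the type 1 cycles after $T_1$ into successive pairs. These pairs, with their interior type 2 marks, are i.i.d. Each contains a type 2 cut in its first cycle with positive probability, since type 2 cuts have a positive rate. Wald's identity gives $EH<\infty$, which proves the claim.

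*Reduction.* Given the first $m+1$ observations, the law of $(X_i)_{i\ge2m}$ is on average within $\eta_n$ of the stationary law. In view of the subsequence property in Section 6.5, it suffices to treat the stationary chain and deterministic rules $r_n'$ converging in $L^1(\pi)$ to some $r\in\mathcal R$.

Draw $Y$ with the rule $r$. Draw $\hat Y_i$ from $(X_i,X_{i+1},Y_i)$ and a fresh uniform variable, so that it follows the rule $r'_n$ and
$$P(\hat Y_i\ne Y_i\mid X)=|r_n'-r|(X_i,X_{i+1}).$$

*Comparison of the blocks.* Let $G_j$ be the sum of $g$ over the true cycle $B_j$. Let $D_j$ be the event that the two marks differ at some time in $[t_{j-1},t_j]$, and call the cycle *spoiled* in that case. The event $D_j$ depends only on cycles $j-1,j,j+1$ and their uniform variables. By (2), its probability under the Palm law is
$$\delta_n\le2\pi(|r_n'-r|)/\rho_0\to0.$$

Every unspoiled cycle is a block of $\hat Y$. Every other block of $\hat Y$ lies within a run of spoiled cycles. The sum of the squared $g$-weights of these other blocks is therefore at most
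$$2\sum_{0\le j\le n+1}\ \sum_{h\ge0}G_jG_{j+h}1_{D_j\cap\dots\cap D_{j+h}}.\tag{15}$$
The same quantity bounds the sum of $G_j^2$ over the spoiled cycles.

For fixed $h$, the Palm expectation of a term in (15) is at most $(E^0[G_0^21_{D_0}]\,E^0G_0^2)^{1/2}$, which tends to zero. For $h\ge4$ it is also at most
$$(E^0G_0)^2\,\delta_n^{\lfloor(h-1)/3\rfloor}.$$
To see this, keep only the events $D_{j+3i-1}$ with $i\ge1$ and $3i\le h-1$. They are independent of each other and of $G_j$ and $G_{j+h}$. By dominated convergence and Markov's inequality, (15) is $o_P(n)$. Absolute continuity transfers this to the stationary law.

Since $g\ge1$, the exceptional blocks are also $o_P(n)$ in number. The empirical law of $(l(B),f(B))$ over the blocks of $\hat Y$ thus converges in probability, weakly and with its second moments, to the law for a true cycle. In particular $\hat\mu_n\to\mu(f)$.

Along subsequences, Lemma 6.5 applies almost surely with $\xi^*=f(B^*)-\hat\mu_nl(B^*)$. By (11), the limiting variance is $\sigma^2$. Together with Lemma 6.1, this proves (6). ∎

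### 6.7 Proof of Proposition 5.1

Divide $[0,1)$ into $N$ equal intervals $I_a$. Let $g=1$ on the left half of each and $g=-1$ on the right half. For independent uniform signs $e_{ab}$, put
$$p(x,y)=1+e_{ab}\,g(x)g(y),\qquad x\in I_a,\ y\in I_b.$$
The uniform law is invariant. On $I_a\times I_c$ the two-step density is
$$1+g(x)g(z)N^{-1}\sum_be_{ab}e_{bc}.$$
By Hoeffding's inequality, it is everywhere at least $1/2$ with probability tending to one as $N\to\infty$.

A nonzero product density below $p$ is positive on a rectangle $A\times A'$, on which $p>0$ almost everywhere. The two halves of an interval have disjoint sets of successors and disjoint sets of predecessors. So $A$ and $A'$ each have measure at most $1/2$. As $p\le2$, (3) gives $\rho_0\le1/2$. The i.i.d. uniform sequence has $\rho_0=1$.

Average the density of $(X_1,\dots,X_n)$ over the signs. The result equals $1$ whenever the points lie in distinct intervals. The averaged law and the i.i.d. law therefore differ by at most $n^2/N$ on every event.

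If $\tilde\rho\le3/4$ has probability at least $1/2$ under the i.i.d. law, that law proves the claim. Otherwise $\tilde\rho>3/4$ has probability at least $1/2-n^2/N$ under the averaged law. For large $N$, it then has probability at least $1/3$ for some choice of signs satisfying the two-step bound. ∎

## References

[1] Asmussen, S. (2003). *Applied Probability and Queues*, 2nd edition. Springer.

[2] Athreya, K.B., Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.*, **245**, 493-501.

[3] Bednorz, W., Latała, R., Łatuszyński, K. (2008). A regeneration proof of the central limit theorem for uniformly ergodic Markov chains. *Electron. Commun. Probab.*, **13**, 85-98.

[4] Bertail, P., Clémençon, S. (2006). Regenerative block bootstrap for Markov chains. *Bernoulli*, **12**, 689-712.

[5] Choi, K., Ciołek, G. (2025). Wild regenerative block bootstrap for Harris recurrent Markov chains. arXiv:2510.17648.

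[6] Ciołek, G. (2016). Bootstrap uniform central limit theorems for Harris recurrent Markov chains. arXiv:1601.01470.

[7] Datta, S., McCormick, W.P. (1993). Regeneration-based bootstrap for Markov chains. *Canadian J. Statist.*, **21**, 181-193.

[8] Donoho, D.L. (1988). One-sided inference about functionals of a density. *Ann. Statist.*, **16**, 1390-1420.

[9] Glynn, P.W., Whitt, W. (2002). Necessary conditions in limit theorems for cumulative processes. *Stochastic Process. Appl.*, **98**, 199-209.

[10] Harari-Kermadec, H. (2011). Regenerative block empirical likelihood for Markov chains. arXiv:1102.3107.

[11] Henderson, S.G., Glynn, P.W. (2001). Regenerative steady-state simulation of discrete-event systems. *ACM Trans. Model. Comput. Simul.*, **11**, 313-345.

[12] Kendall, W.S., Montana, G. (2002). Small sets and Markov transition densities. *Stochastic Process. Appl.*, **99**, 177-194.

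[13] Mykland, P., Tierney, L., Yu, B. (1995). Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.*, **90**, 233-241.

[14] Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, **43**, 309-318.

[15] Ornstein, D.S., Weiss, B. (1990). How sampling reveals a process. *Ann. Probab.*, **18**, 905-930.

[16] Pearson, A., Lladser, M.E. (2020). Hidden independence in unstructured probabilistic models. In *Proceedings of AofA 2020*, LIPIcs, **159**.

[17] Radulović, D. (1996). The bootstrap of the mean for strong mixing sequences under minimal conditions. *Statist. Probab. Lett.*, **28**, 65-72.

[18] Thorisson, H. (2000). *Coupling, Stationarity, and Regeneration*. Springer.

[19] Visintin, A. (1984). Strong convergence results related to strict convexity. *Comm. Partial Differential Equations*, **9**, 439-466.
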